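\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}

\title{The minimax excess over the Lipschitz bias:\\ a fourth-root law for dimension-free uniform guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of an $L$-Lipschitz map from $\R^p$ to $\R^d$, given $t$ measurements with arbitrary inputs and $\sigma$-sub-Gaussian noise. With probability $1-\delta$, the error bound has to hold at all points having at least $\kappa$ inputs within distance $h$. Without noise the optimal bound is $Lh$. At a fixed point, noise adds about $\kappa^{-1/2}$ for every $p$, and the same has been asserted for data-dependent points. We show that no estimator achieves this.

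For $p\ge3$, $t\ge30\kappa$, $\delta\le1/5$ and $\kappa\ge(Lh/\sigma)^2\log(et/\kappa)$, we determine the minimax excess over $Lh$ up to absolute constants. Its supremum over $p$ is of order $\kappa^{-1/4}$ when $t/\kappa$ and the other parameters are fixed. The optimal order is attained by a kernel estimator that can be aggregated across agents. For inputs in general metric spaces, with $\kappa$ a small multiple of $\sqrt t$, the optimal limiting bound is $3Lh$ instead of $Lh$.
\end{abstract}

\section{Introduction}

Networks of sensors, robots and other autonomous agents often learn a nonlinear phenomenon from noisy measurements whose locations follow no prescribed law. If the model supports decisions, as in safe control \cite{baumann}, it needs an error bound that is valid at the point which an agent eventually selects. This point usually depends on the data.

Kowalczyk, Wachel and Rojas \cite{kwr}, extending \cite{wkr}, consider an $L$-Lipschitz phenomenon with inputs in $\R^p$ and outputs in $\R^d$. For a kernel estimate with bandwidth $h$ and kernel mass $\kappa_t(x)>1$, their Lemma~1 bounds the error, with probability $1-\delta$, by
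\begin{equation}\label{eq:source}
Lh+2\sigma\sqrt{\frac{\log\bigl(\delta^{-1}(1+\kappa_t(x))^{d/2}\bigr)}{\kappa_t(x)}}.
\end{equation}
For the box kernel, $\kappa_t(x)$ counts the inputs within distance $h$ of $x$. The first term is needed even without noise, and the second does not involve $p$. The lemma is stated both for fixed and for data-dependent $x$. We ask how small the excess over $Lh$ can be in the latter case when \emph{any} estimator is allowed. The coefficient of $Lh$ matters in high dimension, where distances concentrate and a slightly narrower window may be empty.

Several related bounds are available. Later work on safe learning takes a union bound over a finite set of points \cite{baumann,murali}. For independent data, uniform bounds for local averages contain a term of order $\sigma\sqrt{p\log t/\kappa}$; see \textit{e.g.}~\cite{bettinger,jiang,kpotufe}. Uniform recovery in metric spaces is studied in \cite{hong}. Lower bounds under adaptive sampling are known for linear and reproducing-kernel regression \cite{hu,lattimore}. To our knowledge, the minimax excess over the Lipschitz bias has not been determined before. The results of this paper are the following:
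\begin{itemize}
\item We construct deterministic inputs, in dimension of order $\sqrt t$, on which every estimator has excess at least of order $t^{-1/4}$ at a data-dependent point with $t/4$ neighbours. Hence the data-dependent clause of \cite[Lemma~1]{kwr} is false, and changing the estimator cannot repair it.
\item We find the minimax excess up to absolute constants, jointly in all parameters, for $p\ge3$, $t\ge30\kappa$, $\delta\le1/5$ and noise that is not too small. The lower bound uses adaptive inputs.
\item The matching upper bound holds without these restrictions. It also shows that output dimensions beyond $p$ contribute to the error only in quadrature with $Lh$.
\item For general metric inputs and $\kappa$ a small multiple of $\sqrt t$, we show that the optimal coefficient of $Lh$ is exactly $3$.
\end{itemize}

Section~2 states the problem. Sections~3 and~4 contain the lower and the upper bounds, and Section~5 treats non-Euclidean inputs. Section~6 concludes the paper. The longer proofs and the technical lemmas are in the appendix.

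\section{Problem formulation}

\subsection{Network and observations}
We list the measurements that contribute to an agent's model, whichever nodes collected them, as one sequence
\[
y_n=m(\xi_n)+\eta_n,\qquad n=1,\dots,t.
\]
Our lower bounds give the agent all these raw data, so no exchange protocol can avoid them. We impose the assumptions of \cite{kwr} on the pooled sequence. Throughout, $L,h,\sigma>0$ are known, $\norm{\cdot}$ is the Euclidean norm, $B(x,r)$ is a closed ball, $\e_i$ are the basis vectors, and $\bar\Phi(u)=\Pp\{\mathcal N(0,1)>u\}$.

\textit{Assumption} 1. The map $m\colon\R^p\to\R^d$ is $L$-Lipschitz.

\textit{Assumption} 2. The inputs $\xi_1,\dots,\xi_t$ may be any random points of $\R^p$.

\textit{Assumption} 3. For all $n$ and $\gamma\in\R^d$, $\ \E\{\exp(\gamma^\top\eta_n)\mid\eta_{1:n-1},\xi_{1:n}\}\le\exp(\sigma^2\norm{\gamma}^2/2)$.

By Kirszbraun's theorem \cite{kirszbraun}, an $L$-Lipschitz map from a subset of $\R^p$ to $\R^d$ has an $L$-Lipschitz extension to $\R^p$. The upper bounds therefore cover any domain.

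\subsection{Guarantees and the minimax radius}
An \emph{instance} is a map $m$ together with a law of the inputs and the noise, subject to Assumptions 1--3. As in \cite{kwr}, a \emph{query} $X$ is a measurable function of $(\eta_{1:t-1},\xi_{1:t})$. An \emph{estimator} $\hat m(x)$ is a measurable function of $(x,\xi_{1:t},y_{1:t})$. It may use all numerical parameters, but it is not told the rules that generate the inputs and the query. Let
\[
\kappa_t(x):=\#\{n\le t\colon\norm{\xi_n-x}\le h\}.
\]
Fix an integer $1\le\kappa\le t$ and $0<\delta<1$. The \emph{minimax radius} $\beta^*$ is the infimum of all $\beta$ for which some estimator satisfies
\[
\Pp\bigl\{\kappa_t(X)\ge\kappa,\ \norm{\hat m(X)-m(X)}>\beta\bigr\}\le\delta
\]
for every instance and query. Our upper bounds hold for all $x$ at once, so both sides of the result also apply to simultaneous confidence bands.

Without noise the radius equals $Lh$. The nearest measurement attains it, and the maps $\pm L\norm{x}\e_1$ with all inputs at the origin show that it cannot be reduced. To describe the effect of noise, put
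\[
\ell:=\log\frac{et}{\kappa},\qquad p_*:=\frac{Lh}{\sigma}\sqrt{\kappa\ell},\qquad
\Delta:=\sigma\sqrt{\frac p\kappa\log\Bigl(1+\frac{p_*}{p}\Bigr)},
\]
and
\begin{equation}\label{eq:E}
\mathcal E:=\Delta+\sigma\sqrt{\frac{\min\{p,d\}+\ell+\log(1/\delta)}{\kappa}}
+\Biggl(\sqrt{L^2h^2+\frac{\sigma^2d}{\kappa}}-Lh\Biggr).
\end{equation}
The term $\Delta$ saturates when $p$ reaches $p_*$:
\begin{equation}\label{eq:sat}
\Delta\le\sqrt{Lh\sigma}\,(\ell/\kappa)^{1/4}\ \text{ for all }p,\qquad
\Delta\ge\sqrt{Lh\sigma\log2}\,(\ell/\kappa)^{1/4}\ \text{ for }p\ge p_*.
\end{equation}

\section{Limits of local modelling}

The lower bounds rest on an experiment in which a sign $s$ determines the sign of the phenomenon at the query, but is independent of everything the agent sees.

Let $0<\alpha\le Lh$, and take finitely many \emph{sites} $z_i$ at mutual distances at least $2\alpha/L$. Add a point $z_\infty$ at distance at least $2h$ from the sites and from the finitely many possible queries. Draw independently uniform signs $s,\zeta_i\in\{-1,1\}$ and uniform variables $U_i\in[0,1]$. Put $\zeta_\infty=0$ and, with the minimum including $i=\infty$,
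\begin{equation}\label{eq:mcshane}
m(x):=m_1(x)\e_1,\qquad m_1(x):=s\min_i\bigl\{s\zeta_i\alpha+L\norm{x-z_i}\bigr\}.
\end{equation}
This is McShane's extension \cite{mcshane}. It is $L$-Lipschitz, and the separation gives $m_1(z_i)=\zeta_i\alpha$.

The noise is \textit{i.i.d.}~$\mathcal N(0,\sigma^2I)$. A \emph{visit} to site $i$ yields a block $Y_i$ of $r$ measurements, with density $f_+$ or $f_-$ according to $\zeta_i$. The site is then \emph{marked} if
\begin{equation}\label{eq:mark}
\zeta_i=s\quad\text{and}\quad U_if_s(Y_i)\le f_{-s}(Y_i).
\end{equation}
Making two experiments coincide through the overlap of two densities is a familiar device in robust estimation, \textit{cf.}~\cite{chen}.

\begin{lemma}\label{L:hide}
Suppose that a fixed number of distinct sites is visited, each chosen from the earlier marks. Suppose also that the remaining measurements, at least one, are taken at $z_\infty$, and that $X$ is a function of the marks. Then the marks are independent with probability $\bar\Phi(\alpha\sqrt r/\sigma)$ each, and $s$ is independent of the data and the marks jointly.

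If, moreover, $s\,m_1(X)\ge b>0$ always and $\Pp\{\kappa_t(X)\ge\kappa\}\ge\vartheta$, then for every estimator there are an instance and a query with
\[
\Pp\{\kappa_t(X)\ge\kappa,\ \norm{\hat m(X)-m(X)}\ge b\}\ge\vartheta/2 .
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We first combine the lemma with the classical fact that $N$ orthonormal vectors are shattered with margin $N^{-1/2}$.

\begin{theorem}\label{T:fixed}
Let $t$ be sufficiently large, depending only on $Lh/\sigma$, and let $p\ge\lceil(Lh/\sigma)\sqrt t\,\rceil$. There are deterministic inputs such that, under \textit{i.i.d.}~$\mathcal N(0,\sigma^2I)$ noise, for every estimator there are an $L$-Lipschitz $m$ and a query $X$ with
\begin{equation}\label{eq:fixed}
\Pp\Bigl\{\kappa_t(X)\ge t/4,\ \ \norm{\hat m(X)-m(X)}\ge Lh+\tfrac13\sqrt{Lh\sigma}\;t^{-1/4}\Bigr\}\ge\tfrac25 .
\end{equation}
If the last input may depend on the earlier noise, one can have $X=\xi_t$, with $\frac25$ replaced by $\frac12\bar\Phi(Lh/\sigma)$.
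\end{theorem}
\begin{proof}
Let $N=\lceil(Lh/\sigma)\sqrt t\,\rceil$, $r=\lfloor(t-1)/N\rfloor$ and $\alpha=Lh/(2\sqrt N)$. Define $a>0$ by $2a^2(1-N^{-1/2})=h^2$. For $i\le N$ and $S\subset\{1,\dots,N\}$, put
\[
z_i=a\e_i,\qquad x_S=\frac{a}{\sqrt N}\Bigl(\sum_{i\in S}\e_i-\sum_{i\le N,\,i\notin S}\e_i\Bigr).
\]
The sites are $\sqrt2a\ge h$ apart. For $i\in S$ we have $\norm{x_S-z_i}=h$, whereas for $i\notin S$,
\[
\norm{x_S-z_i}=h\sqrt{\frac{1+N^{-1/2}}{1-N^{-1/2}}}\ge h(1+N^{-1/2})=h+\frac{2\alpha}{L}.
\]
Visit all sites in order, let $S$ be the marked set, and take $X=x_S$. By \eqref{eq:mcshane}, $s\,m_1(X)\ge Lh+\alpha$, with equality if $S\ne\emptyset$.

Since $\alpha\sqrt r/\sigma\le1/2$, each site is marked with probability at least $\bar\Phi(1/2)>0.3$. As $t\to\infty$, we have $N\to\infty$ and $Nr/t\to1$. Thus $\kappa_t(X)=r|S|\ge t/4$ with probability tending to one. Also $\alpha\sim\frac12\sqrt{Lh\sigma}\,t^{-1/4}$, and Lemma~\ref{L:hide} gives \eqref{eq:fixed}.

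Now move the last input to $X$. Given the marks and the first $t-1$ measurements, with $S\neq\emptyset$, the sign $s$ is uniform and $y_t=s(Lh+\alpha)\e_1+\eta_t$. Any guess of $s$ is then wrong with probability at least $\bar\Phi((Lh+\alpha)/\sigma)$, which tends to $\bar\Phi(Lh/\sigma)$. Apply this to the sign of $\hat m_1(X)$, and fix $(s,\zeta,U)$ by averaging.
\end{proof}

For fixed $d$ and $\delta$, the bound \eqref{eq:source} is $Lh+O(\sqrt{\log t/t})$ when $\kappa_t(X)\ge t/4$. For the box kernel and small $\delta$ it therefore fails, even at $x=\xi_t$. The reason is that the martingale argument of \cite{kwr} needs the weight of $\eta_n$ to be determined before $\eta_n$, which is not the case for a point chosen later. The bound at a fixed point is unaffected.

The general lower bound applies Lemma~\ref{L:hide} to sites arranged in trees, which the inputs explore adaptively.

\begin{theorem}\label{T:lower}
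There is an absolute constant $c>0$ such that, if $p\ge3$, $t\ge30\kappa$, $\delta\le1/5$ and $\Delta\le\sigma$, then
\[
\beta^*\ge Lh+c\,\mathcal E .
\]
This holds even if the noise is known to be \textit{i.i.d.}~$\mathcal N(0,\sigma^2I)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

By \eqref{eq:sat}, the condition $\Delta\le\sigma$ holds for all $p$ once $\kappa\ge(Lh/\sigma)^2\ell$.

\section{Distributed modelling -- attaining the limit}

For $\rho>0$, let $R=\sqrt{\rho^2+h^2}$ and define
\begin{equation}\label{eq:est}
w(u):=\frac{\vol\bigl(B(0,\rho)\cap B(u,R)\bigr)}{\vol B(0,\rho)},\quad
W(x):=\sum_{n=1}^tw(\xi_n-x),\quad
\hat m_\rho(x):=\sum_{n=1}^t\frac{w(\xi_n-x)}{W(x)}\,y_n,
\end{equation}
with $\hat m_\rho(x)=0$ if $W(x)=0$. The kernel is radial, compactly supported and takes values in $[0,1]$. The numerator and the denominator are sums over measurements. Agents with a common $\rho$ can thus aggregate them by Algorithm~1 of \cite{kwr}, provided that the pooled sequence satisfies Assumption~3.

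The kernel averages a box window over random centres, in the manner of PAC-Bayesian margin bounds \cite{langford}. Intersections of balls play a similar role in near-neighbour search \cite{andoni}, and dimension-free nets for slightly enlarged balls appear in \cite{alon}.

\begin{theorem}\label{T:upper}
Suppose that Assumptions 1--3 hold, and let $\rho_0=\sqrt{p/\ell}\,\Delta/L$. Each of the following bounds holds with probability at least $1-\delta$, simultaneously for all $x$ with $W(x)\ge\kappa/2$. These points include all $x$ with $\kappa_t(x)\ge\kappa$.
\begin{itemize}
\item[(a)] For $\rho=\rho_0$,
\[
\norm{\hat m_\rho(x)-m(x)}\le Lh+11\Delta+8\sigma\sqrt{\frac{2d+\ell+\log(1/\delta)}{\kappa}} .
\]
\item[(b)] For $d>p$ and $\rho=\min\{\rho_0,h\}$, $\ \norm{\hat m_\rho(x)-m(x)}\le Lh+C\mathcal E$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
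\end{proof}

Below, $\asymp$ denotes equality up to absolute constant factors.

\begin{corollary}
Let $t\ge30\kappa$ and $\delta\le1/5$. If $p\ge3$ and $\Delta\le\sigma$, then $\beta^*-Lh\asymp\mathcal E$. If $\kappa\ge(Lh/\sigma)^2\ell$, then
\[
\sup_{p\ge1}\beta^*-Lh\ \asymp\ \sqrt{Lh\sigma}\,\Bigl(\frac{\ell}{\kappa}\Bigr)^{1/4}+\sigma\sqrt{\frac{d+\ell+\log(1/\delta)}{\kappa}} .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{T:upper} gives $\beta^*\le Lh+C\mathcal E$ for all parameters, by (a) if $d\le p$ and by (b) otherwise. Theorem~\ref{T:lower} gives the reverse bound. For the second claim, the upper bound follows from (a) and \eqref{eq:sat}. The lower bound follows from Theorem~\ref{T:lower} and \eqref{eq:sat} with $p\ge\max\{3,d,p_*\}$.
\end{proof}

For fixed $L,h,\sigma,d$, $\delta\le1/5$ and $t/\kappa\ge30$, accuracy $Lh+\epsilon$ in every dimension thus requires of order $\epsilon^{-4}$ local measurements. At a fixed point, about $\epsilon^{-2}$ suffice. The loss concerns the exact coefficient of $Lh$. Since $\Delta\le\epsilon Lh+\epsilon^{-1}\sigma\sqrt{\ell/\kappa}$, any fixed inflation of the bias restores a square-root bound free of $p$.

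The corollary also settles the influence of the output dimension, a concern raised in \cite{kwr}. The last term of \eqref{eq:E} is at most $\sigma^2d/(2\kappa Lh)$. Hence, for large $\kappa$, only $\min\{p,d\}$ output dimensions enter at the order $\kappa^{-1/2}$.

\section{Non-Euclidean inputs}

We now let the inputs lie in a separable metric space, whose metric is used both in Assumption~1 and in $\kappa_t$. An example is $\R^p$ with the maximum norm, where the windows are cubes. Here even the leading term $Lh$ is lost.

\begin{theorem}\label{T:metric}
\textnormal{(a)} In every separable metric space there is an estimator such that, under Assumptions 1--3, with probability at least $1-\delta$,
\[
\norm{\hat m(x)-m(x)}\le3Lh+\sigma\sqrt{8\log(5^dt/\delta)/\kappa}\qquad\text{for all $x$ with }\kappa_t(x)\ge\kappa .
\]
\textnormal{(b)} There are $c_0,t_0>0$, depending only on $Lh/\sigma$, with the following property. For $t\ge t_0$, take the inputs $\xi_i=2h\e_i$ in $(\R^t,\norm{\cdot}_\infty)$ and \textit{i.i.d.}~$\mathcal N(0,\sigma^2I)$ noise. For every estimator there are an $L$-Lipschitz $m$ and a query $X$ with
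\[
\Pp\bigl\{\kappa_t(X)\ge c_0\sqrt t,\ \norm{\hat m(X)-m(X)}\ge3Lh\bigr\}\ge\tfrac25 .
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Let $\kappa=\lfloor c_0\sqrt t\rfloor$, with $L,h,\sigma,d$ and $\delta<2/5$ fixed. As $t\to\infty$, the worst-case radius tends to $3Lh$ over metric spaces, and to $Lh$ over Euclidean spaces of all dimensions.

\section{Conclusions}

We have shown that the dimension-free guarantee of \cite{kwr} does not extend to data-dependent points for any estimator. Under the conditions of Theorem~\ref{T:lower}, the optimal excess over $Lh$ is given by \eqref{eq:E}. Its order is attained by a kernel estimator of the kind that agents already exchange.

The constants have not been optimized, and the one in Theorem~\ref{T:lower} is very small. We do not claim that the upper bound is sharp for $p\le2$, for $t<30\kappa$, or for $\Delta>\sigma$. It also remains open how much is gained when the estimator knows the rules that select the inputs and the query.

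\section*{Appendix}

Put $H:=\kappa\Delta^2/\sigma^2$ and $A:=(Lh/\Delta)^2$. With $u=p_*/p$, we have $H=p\log(1+u)$ and $A\ell/p=u^2/\log(1+u)\in[u,u+u^2]$. Hence
\begin{equation}\label{eq:H}
H\le p\log(1+A\ell/p)\le2H .
\end{equation}
We also use, for $u\ge0$,
\begin{equation}\label{eq:tail}
\bar\Phi(u)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(u+v)^2/2}dv\ge\frac{e^{-u^2}}{\sqrt{2\pi}}\int_0^\infty e^{-v^2}dv=\frac{e^{-u^2}}{\sqrt8}.
\end{equation}
Finally, $\mathcal V$ denotes a $\frac12$-net of the unit sphere of $\R^d$ with at most $5^d$ points. It satisfies $\norm{y}\le2\max_{v\in\mathcal V}v^\top y$ for all $y$.

\begin{proof}[Proof \textnormal{(}of Lemma \ref{L:hide}\textnormal{)}]
Condition on $s$ and on all earlier blocks and marks. The next site is new, so its sign, its variable $U_i$ and its noise have their original laws. By \eqref{eq:mark}, the block has sub-density $\frac12\min\{f_+,f_-\}$ on the event that the site is marked. On the complement, its sub-density is
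\[
\tfrac12(f_++f_-)-\tfrac12\min\{f_+,f_-\}=\tfrac12\max\{f_+,f_-\}.
\]
Neither depends on $s$ or on the past, and the first integrates to $\bar\Phi(\alpha\sqrt r/\sigma)$. The inputs and $X$ are functions of the marks, and the outputs at $z_\infty$ are pure noise. This proves the first part.

Given the data and the marks, $s\,\hat m_1(X)\le0$ therefore has probability at least $1/2$. On this event the error is at least $b$. So the stated inequality holds on average over $(s,\zeta,U)$, and hence for some value of these variables. For that value, $m$ is deterministic, $\xi_n$ is a function of $\eta_{1:n-1}$, and $X$ is a function of $\eta_{1:t-1}$. This is an instance with a query.
\end{proof}

\begin{proof}[Proof \textnormal{(}of Theorem \ref{T:lower}\textnormal{)}]
It suffices to bound $\beta^*-Lh$ below by a constant multiple of each term in \eqref{eq:E}.

\medskip\noindent\textit{Step 1: the last two terms.}
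Let $J=\lfloor(t-1)/\kappa\rfloor$. Then $J\ge29$ and $e^\ell\le e(J+1)\le J^2$. For a large $T$, take $\kappa$ measurements at each point $z_j=jT\e_1$, $j=1,\dots,J$, and then the remaining ones at the origin. Let $d_0=\min\{p,d\}$, and let $\Pi\colon\R^p\to\R^d$ keep the first $d_0$ coordinates and pad with zeros. Draw independently a uniform sign $s$ and vectors $\mu_j\sim\mathcal N(0,\sigma^2I/\kappa)$. Set
\[
m(0)=0,\qquad m(x)=\mu_j+sL\Pi(x-z_j)\quad\text{on }B(z_j,h).
\]
With probability tending to one as $T\to\infty$, this map is $L$-Lipschitz, and it then extends to $\R^p$.

Let $\bar y_j$ be the mean output at $z_j$, and let $\tau^2=\sigma^2/(2\kappa)$. The vectors $\mu_j-\bar y_j/2$ are \textit{i.i.d.}~$\mathcal N(0,\tau^2I)$ and independent of the data. Put $Z_j=s(\mu_j-\bar y_j/2)$. By symmetry, the data, $Z_{1:J}$ and $s$ are mutually independent. Define
\[
u_j=\frac{\Pi^\top Z_j}{\norm{\Pi^\top Z_j}},\qquad V_j=Z_j+Lh\,\Pi u_j .
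\]
Let $i$ maximize $\norm{V_i}$, and take $X=z_i+hu_i$. Then $\kappa_t(X)\ge\kappa$ and $m(X)=\bar y_i/2+sV_i$. Given the data and $Z_{1:J}$, the two equally likely values of $m(X)$ are $2\norm{V_i}$ apart. So the error is at least $\norm{V_i}$ with conditional probability at least $1/2$. For fixed $(s,\mu_{1:J})$, the point $X$ is a function of $\eta_{1:t-1}$. Taking $T$ large and averaging, we obtain
\begin{equation}\label{eq:quant}
\Pp\{\max\nolimits_j\norm{V_j}\ge b\}>2\delta\quad\Longrightarrow\quad\beta^*\ge b .
\end{equation}

Since $\norm{V_j}^2=L^2h^2+2Lh\norm{\Pi^\top Z_j}+\norm{Z_j}^2$, we have
\[
\norm{V_j}\ge Lh+\norm{\Pi^\top Z_j}\ge Lh+|Z_{j,1}|,\qquad\norm{V_j}\ge\sqrt{L^2h^2+\norm{Z_j}^2}.
\]
Each of the following four events has probability greater than $2\delta$:
\[
\norm{\Pi^\top Z_1}\ge\frac{\tau\sqrt{d_0}}4,\qquad
\max_j|Z_{j,1}|\ge\tau\sqrt{\log J},\qquad
|Z_{1,1}|\ge\tau\sqrt{\frac{\log(1/\delta)}3},\qquad
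\norm{Z_1}\ge\frac{\tau\sqrt d}4 .
\]
For the first and the last, use the Chernoff bound $\Pp\{\chi^2_n\le n/16\}\le(e/16)^{n/2}<1/2$. By \eqref{eq:tail}, the second has probability at least $1-e^{-1/\sqrt2}>1/2$, and the third at least $\delta^{1/3}/\sqrt2>2\delta$. Through \eqref{eq:quant}, the first three events give the second term of \eqref{eq:E}. The fourth gives $\beta^*\ge\sqrt{L^2h^2+\sigma^2d/(32\kappa)}$. By concavity, this exceeds $Lh$ by at least $1/32$ of the third term.

\medskip\noindent\textit{Step 2: parameters for the term $\Delta$.}
If $H<2^{18}\ell$, then $\Delta\le2^9\sigma\sqrt{\ell/\kappa}$ and Step~1 suffices. Assume therefore that $H\ge2^{18}\ell$. By \eqref{eq:H}, $H\le A\ell$, so $A\ge2^{18}$. Define
\begin{gather*}
q_0=\Bigl\lfloor\log_2\frac{t}{15\kappa}\Bigr\rfloor,\qquad q=\min\{q_0,p-2\},\qquad k_0=\Bigl\lfloor\frac{p-1}{q+1}\Bigr\rfloor,\\
k=\min\{k_0,\lfloor A\rfloor\},\qquad D=1+\Bigl\lfloor\frac1{34}\log_2\frac Ak\Bigr\rfloor,\qquad\varepsilon=2^{-17}A^{-1/2}.
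\end{gather*}
All five integers are positive. Directly from the definitions,
\[
\ell/6\le q_0\le2\ell,\qquad \frac p{6q}\le k_0\le\frac pq,\qquad k(q+1)+1\le p,\qquad\sqrt k\,\varepsilon\le2^{-17D}.
\]

We claim that $kDq\ge H/1260$. If $k<k_0$, then $k_0\ge2$, which forces $q=q_0$. Thus $kDq\ge A\ell/12\ge H/12$. If $k=k_0$, then $35D\ge\log_2(2A/k)\ge\log(1+A/k)$ gives
\[
kDq\ge\frac{p}{210}\log(1+Aq/p).
\]
For $q=q_0$, concavity and \eqref{eq:H} give $p\log(1+Aq/p)\ge H/6$. For $q=p-2\ge p/3$, the inequality $1+A\ell/p\le(1+Aq/p)(1+\ell/q)$ gives $p\log(1+Aq/p)\ge H-3\ell\ge H/2$. This proves the claim.

Now let
\[
N=\min\{kD,\kappa\},\qquad r=\lceil14\kappa/N\rceil\le15\kappa/N,\qquad\alpha=2\varepsilon Lh=2^{-16}\Delta .
\]
The assumption $\Delta\le\sigma$ means that $H\le\kappa$. Hence $Nq\ge H/1260$, and consequently
\begin{equation}\label{eq:par}
N\ge\frac{H}{2520\,\ell}\ge56,\qquad\frac{\alpha^2r}{\sigma^2}\le2^{-32}\,\frac{15H}{N}\le q\log2,\qquad N(2^q-1)r\le t-1 .
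\end{equation}

\medskip\noindent\textit{Step 3: the experiment.}
Take the points of Lemma~\ref{L:tree} below. The sites are those $z_{g,\nu}$ for which $\nu$ ends in a nonzero letter. Their mutual distances are at least $4\varepsilon h=2\alpha/L$.

We build a path $\omega$ letter by letter, first $\omega_1$, then $\omega_2$, and so on. In each of the first $N$ steps, we visit the $2^q-1$ sites obtained by appending a nonzero letter to the current prefix. If one of them is marked, the step \emph{succeeds} and we append the smallest marked letter. Otherwise we append $0$. All letters after step $N$ are $0$. By \eqref{eq:par}, at most $t-1$ measurements are used. We take the others at $z_\infty$ and put $X=x_\omega$.

Every site on the path is marked, so its sign is $s$. By \eqref{eq:mcshane} and Lemma~\ref{L:tree},
\[
s\,m_1(X)\ge\min\{\alpha+(1-\varepsilon)Lh,\ -\alpha+(1+4\varepsilon)Lh,\ 2Lh\}=Lh+2^{-17}\Delta .
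\]
By Lemma~\ref{L:hide}, \eqref{eq:tail} and \eqref{eq:par}, the visited sites are marked independently with probability at least $2^{-q}/3$. The steps thus succeed independently, with a common probability of at least $1-e^{-1/6}>1/7$. By Chebyshev's inequality, fewer than $N/14$ steps succeed with probability at most $28/N\le1/2$.

Each success places $r$ inputs within distance $h$ of $X$, so $\Pp\{\kappa_t(X)\ge\kappa\}\ge1/2$. As $1/4>\delta$, Lemma~\ref{L:hide} gives $\beta^*\ge Lh+2^{-17}\Delta$.
\end{proof}

The next construction is related to Littlestone's mistake trees \cite{littlestone}. It also controls the distances to nodes in all other branches. This is what allows a single Lipschitz map, fixed before the noise, to serve all paths.

\begin{lemma}\label{L:tree}
Let $k,q,D$ be positive integers with $k(q+1)+1\le p$, and let $0<\sqrt k\,\varepsilon\le2^{-17D}$. Consider words over the alphabet $\{0,\dots,2^q-1\}$. A \emph{node} is a pair $(g,\nu)$, where $1\le g\le k$ and $\nu$ is a word of length between $1$ and $D$. A \emph{path} is a list $\omega=(\omega_1,\dots,\omega_k)$ of words of length $D$. There are points $z_{g,\nu},x_\omega\in\R^p$ such that
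\[
(1-\varepsilon)h\le\norm{x_\omega-z_{g,\nu}}\le h\ \text{ if $\nu$ is a prefix of $\omega_g$},\qquad
\norm{x_\omega-z_{g,\nu}}\ge(1+4\varepsilon)h\ \text{ otherwise}.
\]
The points of distinct nodes are at least $4\varepsilon h$ apart.
\end{lemma}
\begin{proof}
By scaling, let $h=1$. By comparison of volumes, the unit ball of $\R^q$ contains points $v_0,\dots,v_{2^q-1}$ at mutual distances at least $1/2$. For a word $\nu$ of length $j$, put
\[
u_\nu=\sum_{i=1}^j16^{-i}v_{\nu_i},\qquad\phi_\nu=\bigl(u_\nu,\sqrt{1-\norm{u_\nu}^2}\bigr)\in\R^{q+1}.
\]
Since $\norm{u_\nu}\le1/15$, passing from $u$ to $\phi$ multiplies squared distances by a factor in $[1,225/224]$.

If $\nu$ is a prefix of $\omega_g$, then $\norm{u_{\omega_g}-u_\nu}\le16^{-j}/15$. Otherwise the words first differ at some position $i\le j$, and $\norm{u_{\omega_g}-u_\nu}\ge16^{-i}(\frac12-\frac2{15})\ge16^{-j}/3$. Hence $256^j\norm{\phi_{\omega_g}-\phi_\nu}^2$ is at most $1/224$ in the first case and at least $1/9$ in the second.

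Work in $(\R^{q+1})^k\times\R\subset\R^p$, and let
\[
x_\omega=\frac{1}{2\sqrt k}(\phi_{\omega_1},\dots,\phi_{\omega_k},0),\qquad
a_j=256^{j+1}\sqrt k\,\varepsilon\le\frac12,\qquad
b_j=\Bigl(\frac34-\varepsilon-a_j^2+\frac{a_j}{\sqrt k}\Bigr)^{1/2}.
\]
Let $z_{g,\nu}$ have $a_j\phi_\nu$ in block $g$, zeros in the other blocks, and last coordinate $b_j$. As the vectors $\phi$ have unit length,
\[
\norm{x_\omega-z_{g,\nu}}^2=\frac14+a_j^2+b_j^2-\frac{a_j}{\sqrt k}\,\phi_\nu^\top\phi_{\omega_g}
=1-\varepsilon+128\,\varepsilon\cdot256^j\norm{\phi_{\omega_g}-\phi_\nu}^2 .
\]
This lies in $[1-\varepsilon,1]$ in the first case. In the second it is at least $1+13\varepsilon\ge(1+4\varepsilon)^2$. Finally, for any two distinct nodes some path passes through exactly one of them, and the triangle inequality gives the separation.
\end{proof}

\begin{proof}[Proof \textnormal{(}of Theorem \ref{T:upper}\textnormal{)}]
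By Lemma~\ref{L:lens} below, $\kappa_t(x)\ge\kappa$ implies $W(x)\ge\kappa/2$. Consider any $x$ with $W(x)\ge\kappa/2$. Let $w_n=w(\xi_n-x)$ and $\theta_n=w_n/W(x)$, with all sums restricted to $w_n>0$. Then
\[
\hat m_\rho(x)-m(x)=b(x)+\bar\eta(x),\qquad b(x):=\sum_n\theta_n\bigl(m(\xi_n)-m(x)\bigr),\qquad\bar\eta(x):=\sum_n\theta_n\eta_n .
\]
Lemma~\ref{L:lens} and two applications of Jensen's inequality give
\[
\sum_n\theta_n(\norm{\xi_n-x}-h)_+\le\rho\sqrt{\frac8p\sum_n\theta_n\log\frac1{w_n}}
\le\rho\sqrt{\frac8p\log\frac{t}{W(x)}}\le\rho\sqrt{\frac{8\ell}p}.
\]
As $\rho\le\rho_0$, it follows that
\begin{equation}\label{eq:bias}
\norm{b(x)}\le Lh+\sqrt8\,\Delta .
\end{equation}
Next, apply Lemma~\ref{L:noise} below to the vectors of $\mathcal V$, with all sets equal to $\R^p$. With probability at least $1-\delta$, for all the considered $x$,
\begin{equation}\label{eq:noise}
\norm{\bar\eta(x)}\le8\sigma\sqrt{\frac{2d+\ell+\log(1/\delta)+p\log(R/\rho)}{\kappa}} .
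\end{equation}
For $\rho=\rho_0$, \eqref{eq:H} gives $p\log(R/\rho)=\frac p2\log(1+A\ell/p)\le H$. Since $\sigma\sqrt{H/\kappa}=\Delta$ and $8+\sqrt8<11$, part (a) follows.

For (b), we bound $b(x)^\top\bar\eta(x)$ by chaining. Below, $C$ denotes varying absolute constants. Now $p\log(R/\rho)\le H+p$, and $w$ vanishes outside $B(0,3h)$. Put
\[
F:=\sigma\sqrt{\frac{H+p+\ell+\log(1/\delta)}{\kappa}}\ \ge\Delta .
\]
Let $G_0\subset G_1\subset\cdots$, where $G_j$ is a maximal $2^{-j}h$-separated subset of $\R^p$. Let $\pi_ja$ be a point of $G_j$ within $2^{-j}h$ of $a$. To each pair $(g,g')\in G_j^2$ with $m(g)\ne m(g')$, assign the unit vector along $m(g)-m(g')$ and the set $B(g,5h)\cap B(g',5h)$. By comparison of volumes, no point lies in more than $(11\cdot2^j)^{2p}$ of these sets.

Apply Lemma~\ref{L:noise} to this family with failure probability $2^{-j-2}\delta$. With probability at least $1-\delta/2$, for all $j$, all the considered $x$ and all $g,g'\in G_j\cap B(x,4h)$,
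\begin{equation}\label{eq:link}
\bigl(m(g)-m(g')\bigr)^\top\bar\eta(x)\le CL\norm{g-g'}\sqrt{j+1}\,F .
\end{equation}
For $a\in B(x,3h)$, continuity of $m$ gives
\[
m(a)-m(x)=\bigl[m(\pi_0a)-m(\pi_0x)\bigr]+\sum_{j\ge1}\bigl[m(\pi_ja)-m(\pi_{j-1}a)\bigr]+\sum_{j\ge1}\bigl[m(\pi_{j-1}x)-m(\pi_jx)\bigr].
\]
All the net points here lie in $B(x,4h)$, and the links of level $j$ have total length at most $6\cdot2^{-j}h$. Summing \eqref{eq:link} gives $(m(a)-m(x))^\top\bar\eta(x)\le CLhF$. Averaging over $a=\xi_n$ gives $b(x)^\top\bar\eta(x)\le CLhF$.

Let $V$ be the last term of \eqref{eq:E}, so that $\sigma^2d/\kappa=2LhV+V^2$. Using \eqref{eq:bias}, and \eqref{eq:noise} with $\delta/2$, we obtain
\[
\norm{b(x)+\bar\eta(x)}^2\le(Lh+3F)^2+CLhF+C(F^2+2LhV+V^2)\le\bigl(Lh+C(F+V)\bigr)^2 .
\]
Since $F+V\le\mathcal E$, part (b) follows.
\end{proof}

\begin{lemma}\label{L:lens}
The kernel in \eqref{eq:est} satisfies $w(u)\ge1/2$ for $\norm u\le h$. For all $u$,
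\[
w(u)\le\exp\Bigl(-\frac{p\,(\norm u-h)_+^2}{8\rho^2}\Bigr).
\]
\end{lemma}
\begin{proof}
If $\norm u\le h$, the half of $B(0,\rho)$ on which $z^\top u\ge0$ lies in $B(u,R)$. Now let $v=\norm u>h$ and $\theta=(v^2-h^2)/(2v^2)$. For $z\in B(0,\rho)\cap B(u,R)$,
\[
\norm{z-\theta u}^2=(1-\theta)\norm z^2+\theta\norm{z-u}^2-\theta(1-\theta)v^2
\le\rho^2-\frac{(v^2-h^2)^2}{4v^2}\le\rho^2-\frac{(v-h)^2}4 .
\]
Thus $w(u)\le\bigl(1-(v-h)^2/(4\rho^2)\bigr)_+^{p/2}$, which implies the claim.
\end{proof}

The last lemma is a variant of the method of mixtures, \textit{cf.}~\cite{abbasi,robbins}. We integrate over all window centres with respect to Lebesgue measure. Subtracting the constant and linear terms of the exponential keeps the integral finite.

\begin{lemma}\label{L:noise}
Let $(v_i,\mathcal A_i)$ be a countable deterministic family of unit vectors in $\R^d$ and Borel sets in $\R^p$. Suppose that no point lies in more than $Q\ge1$ of the sets, and put $\Gamma=\ell+p\log(R/\rho)+\log(Q/\delta)$. Under Assumption~3, with probability at least $1-\delta$,
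\[
v_i^\top\bar\eta(x)\le4\sigma\sqrt{\Gamma/\kappa}
\]
for all $i$ and all $x$ such that $W(x)\ge\kappa/2$ and $B(x,\rho)\subset\mathcal A_i$.
\end{lemma}
\begin{proof}
By scaling the noise, let $\sigma=1$. Put $\lambda=4\sqrt{\Gamma/\kappa}$ and
\[
S_i(z):=\sum_{n=1}^t\mathbf 1\{\norm{\xi_n-z}\le R\}\Bigl(\lambda v_i^\top\eta_n-\frac{\lambda^2}2\Bigr),\qquad
N(z):=\sum_{n=1}^t\mathbf 1\{\norm{\xi_n-z}\le R\}.
\]
For fixed $z$, successive conditioning gives $\E e^{S_i(z)}\le1$. Assumption~3 also implies that the noise is conditionally centred, so $\E S_i(z)=-\frac{\lambda^2}2\E N(z)$. The nonnegative convex function $\varphi(u)=e^u-1-u$ therefore satisfies $\E\varphi(S_i(z))\le\frac{\lambda^2}2\E N(z)$.

Since $\int N(z)\,dz=t\vol B(0,R)$, Tonelli's theorem and Markov's inequality show that, with probability at least $1-\delta$,
\[
\sum_i\int_{\mathcal A_i}\varphi(S_i(z))\,dz\le\frac{\lambda^2Qt}{2\delta}\vol B(0,R).
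\]
On this event, take $i$ and $x$ as in the statement. The mean of $S_i$ over $B(x,\rho)$ is
\[
\bar S=W(x)\bigl(\lambda v_i^\top\bar\eta(x)-\lambda^2/2\bigr).
\]
By Jensen's inequality,
\[
\varphi(\bar S)\le\frac{\lambda^2Qt}{2\delta}\Bigl(\frac R\rho\Bigr)^p=8\Gamma e^{\Gamma-1}<2e^{2\Gamma}.
\]
If $v_i^\top\bar\eta(x)>\lambda$, then $\bar S>\lambda^2\kappa/4=4\Gamma\ge4$. This would give $\varphi(\bar S)\ge e^{4\Gamma}/2>2e^{2\Gamma}$, a contradiction.
\end{proof}

\begin{proof}[Proof \textnormal{(}of Theorem \ref{T:metric}\textnormal{)}]
(a) We average around a data point instead of the query, \textit{cf.}~\cite{hong}. Let $\mathcal J_i$ be the set of $n\in\{i,\dots,t\}$ for which $\xi_n$ is within $2h$ of $\xi_i$. Given $x$, let $i$ be the first index with $\xi_i$ within $h$ of $x$, and let $\hat m(x)$ be the mean of $y_n$ over $\mathcal J_i$. If there is no such index, put $\hat m(x)=0$. The set $\mathcal J_i$ contains all indices counted by $\kappa_t(x)$, and its inputs lie within $3h$ of $x$. The bias is thus at most $3Lh$.

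Put $\Gamma=\log(5^dt/\delta)$ and $\lambda=\sqrt{2\Gamma/\kappa}$. For fixed $i$, the event $n\in\mathcal J_i$ is determined by $\xi_{1:n}$. By Assumption~3, Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\sum_{n\in\mathcal J_i}\Bigl(\frac{\lambda v^\top\eta_n}\sigma-\frac{\lambda^2}2\Bigr)\le\Gamma\qquad\text{for all }i\le t,\ v\in\mathcal V .
\]
Whenever $|\mathcal J_i|\ge\kappa$, the mean noise then has norm at most $2\sigma\bigl(\lambda/2+\Gamma/(\lambda\kappa)\bigr)=\sigma\sqrt{8\Gamma/\kappa}$.

(b) Let $a=2Lh/\sigma$ and $\vartheta=e^{-a^2/2}/(10\sqrt t)$. Draw independently a uniform sign $s$, uniform variables $U_i\in[0,1]$, and Bernoulli$(\vartheta)$ variables $\zeta_1,\dots,\zeta_{t-1}$. Put $\zeta_t=0$ and
\[
m(x)=s\min_{i\le t}\bigl\{2Lh\zeta_i+L\norm{x-\xi_i}_\infty\bigr\}\,\e_1 .
\]
This map is $L$-Lipschitz, and $m(\xi_i)=2sLh\zeta_i\e_1$. Let $f_0$ and $f_\pm$ be the densities of an output with mean $0$ and $\pm2Lh\e_1$. Mark $i$ if $\zeta_i=1$ and $U_if_s(y_i)\le f_{-s}(y_i)$. Let the $i$th coordinate of $X$ be $h$ if $i$ is marked, and $-h$ otherwise. Then $X$ is at distance $h$ from the marked inputs and $3h$ from the others, so $s\,m_1(X)\ge3Lh$.

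Given $s$, the pairs (output, mark) for $i<t$ are \textit{i.i.d.}~with some law $P_s$. With $g=\min\{f_+,f_-\}$, its sub-densities are $\vartheta g$ for a marked index and $(1-\vartheta)f_0+\vartheta(f_s-g)$ for an unmarked one. Since $\int f_\pm^2/f_0=e^{a^2}$,
\[
\mathrm{KL}(P_+\Vert P_-)\le\chi^2(P_+\Vert P_-)\le\frac{\vartheta^2}{1-\vartheta}\int\frac{(f_+-f_-)^2}{f_0}\le4\vartheta^2e^{a^2}=\frac1{25t}.
\]
By Pinsker's inequality, the two laws of the data and the marks are within $1/\sqrt{50}$ in total variation. Hence $s\,\hat m_1(X)\le0$ with probability greater than $0.42$, and the error is then at least $3Lh$.

The number of marks is binomial with parameters $t-1$ and $2\vartheta\bar\Phi(a)$. It exceeds $t\vartheta\bar\Phi(a)=:c_0\sqrt t$ with probability tending to one. Fixing $(s,\zeta,U)$ by averaging completes the proof.
\end{proof}

\end{document}
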